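# $\mathcal H$-Consistency without Realizability: Which Convex Surrogates Can Be Repaired by the Scoring Function Class?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that the one-vs-all logistic surrogate, minimized over a suitable class of piecewise linear scoring functions, is consistent for linear multiclass classifiers, provided some linear classifier makes no errors. We remove this proviso. We give a piecewise linear class with the same parameters and the same induced classifiers, over which the 0-1 regret relative to the best linear classifier is at most the surrogate regret, for *every* distribution.

We then determine which surrogates can be repaired in this way. Take a symmetric convex surrogate that favors the highest-scoring label, with $n$ classes in dimension $d\ge n-1$. It is calibrated for all distributions over some class of continuous scoring functions inducing linear classifiers if and only if it is sensitive to a common shift of the scores or is affine near the origin. So the one-vs-all surrogates can be repaired, while the multiclass logistic and Crammer–Singer surrogates, which need no repair on realizable data, cannot. For the multiclass logistic surrogate, the impossibility extends to every $d\ge1$ and every continuous class whose classifiers have finite Natarajan dimension.

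## 1 Introduction and Background

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=[n]$ with $n\ge3$, and let $D$ be a distribution on $\mathcal X\times\mathcal Y$. The error of a classifier $h$, and the best error in a class $\mathcal H$, are
$$\mathrm{er}^{0\text{-}1}_D[h]=\mathbf P_{(X,Y)\sim D}\big(h(X)\ne Y\big),\qquad \mathrm{er}^{0\text{-}1}_D[\mathcal H]=\inf_{h\in\mathcal H}\mathrm{er}^{0\text{-}1}_D[h].$$
A scoring function $\mathbf f:\mathcal X\to\mathbb R^n$ induces the classifier $h_{\mathbf f}$ that predicts the smallest index in $\operatorname{argmax}_y f_y(\mathbf x)$. We write $\mathcal F_{\rm lin}$ for the affine maps $\mathcal X\to\mathbb R^n$, and $\mathcal H_{\rm lin}=\{h_{\mathbf g}:\mathbf g\in\mathcal F_{\rm lin}\}$. (Some tie rule must be fixed, since otherwise $\mathbf g=\mathbf 0$ would represent every classifier.)

A surrogate risk minimization algorithm is specified by a loss $\psi:\mathcal Y\times\mathbb R^n\to\mathbb R_+$ and a class $\mathcal F$ of scoring functions over which the average loss is minimized. We ask for which $\psi$ one can choose $\mathcal F$ so that the resulting error approaches $\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]$, whatever $D$ is.

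**Table 1.** Calibration with respect to $\mathcal H_{\rm lin}$ over classes of continuous scoring functions that induce linear classifiers.

| Surrogate | $\psi(y,\mathbf u)$ | Realizable $D$ [8, 14] | All $D$ (this paper) |
|---|---|---|---|
| $\psi_{\rm OvA,log}$ | $\ln(1+e^{-u_y})+\sum_{l\ne y}\ln(1+e^{u_l})$ | over $\mathcal F_{\rm spwlin}$ | over $\mathcal F_{\rm clip}$ |
| $\psi_{\rm OvA,hinge}$ | $(1-u_y)_++\sum_{l\ne y}(1+u_l)_+$ | over $\mathcal F_{\rm spwlin}$ | over $\mathcal F_{\rm clip}$ |
| $\psi_{\rm mlog}$ | $-u_y+\ln\sum_l e^{u_l}$ | over $\mathcal F_{\rm lin}$ | over no class |
| $\psi_{\rm CS}$ | $\max_{l\ne y}(1-u_y+u_l)_+$ | over $\mathcal F_{\rm lin}$ | over no class, if $d\ge n-1$ |
| $\psi_{\rm WW}$ (Weston–Watkins) | $\sum_{l\ne y}(1-u_y+u_l)_+$ | – | over a piecewise linear class |

**Surrogate losses and realizable $\mathcal H$-consistency.** When $\mathcal F$ is unrestricted, consistency is governed by the classical theory of calibration [3, 13, 15]. For linear models, two results form our starting point.

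(1) *Linear scores.* Long and Servedio [8] showed that if a linear classifier labels the data perfectly, then minimizing $\psi_{\rm CS}$ over $\mathcal F_{\rm lin}$ succeeds, whereas minimizing $\psi_{\rm OvA,log}$ can fail.

(2) *Shared piecewise linear scores.* Zhang and Agarwal [14] traced this failure to the scoring function class. Their main result (Theorem 2 there) is that, for the same distributions, $\psi_{\rm OvA,log}$ is calibrated over
$$\mathcal F_{\rm spwlin}=\Big\{\mathbf f:\ f_y=\min_{l\ne y}(g_y-g_l)\ \ \forall y,\ \text{ for some }\mathbf g\in\mathcal F_{\rm lin}\Big\}.$$
They remark that the same holds for $\psi_{\rm OvA,hinge}$. The idea of repairing a surrogate by changing $\mathcal F$ while keeping the classifiers is theirs.

**Surrogate losses and general distributions.** Without realizability, convex surrogates over linear scores can be far from optimal [4]. The $\mathcal H$-consistency bounds of Awasthi, Mao, Mohri and Zhong [1, 2, 9], and the recent linear bounds of Mohri and Zhong [11], apply to general distributions. However, they contain minimizability gaps, which remain when the surrogate regret tends to zero. They therefore do not in general give convergence to $\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]$.

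Two works that do obtain best-in-class guarantees are closest to ours. McAllester and Keshet [10] reach the error of the best linear predictor by changing the loss to the nonconvex ramp or probit loss. Our positive results borrow both mechanisms, saturation under scaling and averaging over random perturbations, and realize them inside a given convex surrogate. Kitagawa, Sakaguchi and Tetenov [7] study binary classification over the class of all $[-1,1]$-valued functions with prescribed decision sets, and find that hinge losses are the only surrogates that remain consistent. We allow the class to be designed for the loss. This rescues smooth losses such as $\psi_{\rm OvA,log}$, and it means that an impossibility proof must rule out all designs at once.

**Our contributions.** First, we extend result (2) from realizable distributions to all distributions (Theorem 3). The new class $\mathcal F_{\rm clip}$ has the same $n(d+1)$ parameters as $\mathcal F_{\rm spwlin}$ and induces exactly $\mathcal H_{\rm lin}$. Its regret bound is linear, distribution-free, and has no gap term. A change of class is necessary, because $\mathcal F_{\rm spwlin}$ fails under arbitrarily little noise (Proposition 1).

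Second, we give a necessary and sufficient condition for a symmetric convex surrogate to admit such a repair (Theorem 5). The necessity half covers every class of continuous scoring functions inducing linear classifiers, with no assumption of convexity, parametric form or closure under scaling. As Table 1 shows, the outcome reverses the ranking of surrogates suggested by (1).

Third, we show that for $\psi_{\rm mlog}$ it does not help to allow nonlinear classifiers, as long as they form a learnable class (Theorem 8).

**Organization.** Section 2 fixes definitions. Sections 3, 4 and 5 present the three results, and Section 6 concludes. All proofs are in the appendix.

## 2 Formal Definitions: Calibration, Admissible Classes, Standard Surrogates

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_k$ for the standard basis vectors, $\mathbb I(\cdot)$ for an indicator, and $\boldsymbol\rho=(n,n-1,\dots,1)$. Scoring function classes are nonempty.

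**Calibration.** Let $\mathrm{er}^\psi_D[\mathbf f]=\mathbf E\,\psi(Y,\mathbf f(X))$ and $\mathrm{er}^\psi_D[\mathcal F]=\inf_{\mathbf f\in\mathcal F}\mathrm{er}^\psi_D[\mathbf f]$. These are finite wherever we use them. Define the regrets
$$R_D[\mathbf f]=\mathrm{er}^{0\text{-}1}_D[h_{\mathbf f}]-\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}],\qquad R^\psi_D[\mathbf f]=\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathcal F].$$

**Definition 1** (Calibration w.r.t. $\mathcal H_{\rm lin}$ [14]). *The pair $(\psi,\mathcal F)$ is* calibrated for $D$ *if $R_D[\mathbf f]\le\Gamma(R^\psi_D[\mathbf f])$ for all $\mathbf f\in\mathcal F$, for some strictly increasing $\Gamma:\mathbb R_+\to\mathbb R_+$ that is continuous at $0$ with $\Gamma(0)=0$. It is* universally calibrated *if it is calibrated for every $D$.*

Equivalently, for each $\epsilon>0$ there is $\delta>0$ such that $R^\psi_D[\mathbf f]<\delta$ implies $R_D[\mathbf f]<\epsilon$. Indeed, given this property one can take $\Gamma(t)=t+\sup\big(\{0\}\cup\{R_D[\mathbf f]:R^\psi_D[\mathbf f]\le t\}\big)$. Since regrets scale with total mass, we use the same notation for finite measures.

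**Admissible classes.** Two features of $\mathcal F_{\rm spwlin}$ should be kept if the question is to be meaningful. Without a restriction on the induced classifiers, it reduces to Bayes consistency. Without continuity, the scores $\mathbf x\mapsto\mathbf e_{h(\mathbf x)}$ turn each loss in Table 1 into the 0-1 loss itself, up to constants; compare the embeddings of [5].

**Definition 2** (Admissible classes and links). *A class $\mathcal F$ is* admissible *if each $\mathbf f\in\mathcal F$ is continuous and has $h_{\mathbf f}\in\mathcal H_{\rm lin}$. A* link *is a continuous map $T:\mathbb R^n\to\mathbb R^n$ with $\operatorname{argmax}T(\mathbf u)=\operatorname{argmax}\mathbf u$ for all $\mathbf u$. We set $\mathcal F_T=\{T\circ\mathbf g:\mathbf g\in\mathcal F_{\rm lin}\}$.*

Since $h_{T\circ\mathbf g}=h_{\mathbf g}$, each $\mathcal F_T$ is admissible and induces exactly $\mathcal H_{\rm lin}$. Both $\mathcal F_{\rm lin}$ and $\mathcal F_{\rm spwlin}$ have this form.

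**Standard surrogates.** The following family contains all the losses in Table 1.

**Definition 3** (Standard and shift-invariant surrogates). *A surrogate $\psi$ is* standard *if:*

1. *each $\psi(y,\cdot)$ is convex, and hence continuous;*
2. *$\psi$ is unchanged when the same permutation is applied to the label and to the coordinates of $\mathbf u$;*
3. *$\psi(k,\mathbf u)<\psi(y,\mathbf u)$ for all $y\ne k$ whenever $k$ is the unique maximizer of $\mathbf u$.*

*It is* shift-invariant *if $\psi(y,\mathbf u+t\mathbf 1)=\psi(y,\mathbf u)$ for all $y,\mathbf u,t$.*

**Natarajan dimension.** We use three facts from [12, Theorem 29.7, Lemma 29.4, Theorem 29.3].

- **(N1)** $\mathcal H_{\rm lin}$ has Natarajan dimension at most $n(d+1)$.
- **(N2)** A class of Natarajan dimension $N$ induces at most $r^Nn^{2N}$ labelings of $r$ points.
- **(N3)** For such a class, with probability at least $1-\delta$ over $m$ i.i.d. examples, all empirical errors are within $C\sqrt{(N\ln n+\ln(1/\delta))/m}$ of the true errors. Here $C$ is an absolute constant.

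## 3 Minimizing One-vs-All Surrogates over a Class $\mathcal F_{\rm clip}$ of Clipped Scoring Functions is Universally $\mathcal H_{\rm lin}$-Consistent

The realizability assumption in [14] cannot simply be deleted.

**Proposition 1** ($\mathcal F_{\rm spwlin}$ does not tolerate noise). *For every $\eta\in(0,\frac16)$ there is a distribution $D$ with $\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]\le\eta$ under which every $\mathbf f\in\mathcal F_{\rm spwlin}$ with sufficiently small $\psi_{\rm OvA,log}$-regret has error at least $\frac13-\eta$.*

**Clipped scoring functions.** There are two obstacles. Distant mistakes are charged too much, which can be cured by clipping. Mistakes near a decision boundary are charged too little, because the scores there are nearly tied. A one-vs-all loss offers a cure for this too: raising all scores together changes the loss without changing the prediction. Accordingly, define
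$$z_y(\mathbf u)=\big(1+u_y-\max_l u_l\big)_+,\qquad\theta(\mathbf u)=\sum_l z_l(\mathbf u)-1,\qquad T_{\rm clip}(\mathbf u)=\mathbf z(\mathbf u)+\theta(\mathbf u)\mathbf 1.$$
We have $z_y\le1$, with equality exactly when $y\in\operatorname{argmax}\mathbf u$. So $T_{\rm clip}$ is a piecewise linear link. Let $\mathcal F_{\rm clip}=\mathcal F_{T_{\rm clip}}$.

Say that $k$ *leads* $\mathbf u$ if $u_k\ge u_l+1$ for all $l\ne k$. For any $k\in\operatorname{argmax}\mathbf u$,
$$\mathbf z(\mathbf u)=\mathbf e_k+\mathbf w,\qquad\mathbf w\ge\mathbf 0,\qquad\|\mathbf w\|_1=\theta(\mathbf u),\qquad\mathbf w=\mathbf 0\ \text{ if }k\text{ leads }\mathbf u.\tag{1}$$
The next lemma is the scaling argument familiar from the ramp loss [10].

**Lemma 2** (Saturating upper bounds give linear regret bounds). *Let $T$ be a link such that each $\psi(y,T(\cdot))$ is bounded. Suppose there are $a\in\mathbb R$ and $b>0$ such that*
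$$\psi(y,T(\mathbf u))\ge a+b\,\mathbb I(y\ne k)\qquad\text{for all }y,\ \mathbf u,\ k\in\operatorname{argmax}\mathbf u,\tag{2}$$
*with equality when $k$ leads $\mathbf u$. Then $R_D[\mathbf f]\le R^\psi_D[\mathbf f]/b$ for all $D$ and all $\mathbf f\in\mathcal F_T$.*

**Theorem 3** (Universal calibration of one-vs-all surrogates over $\mathcal F_{\rm clip}$). *For every $d\ge1$, every distribution $D$ and every $\mathbf f\in\mathcal F_{\rm clip}$,*
$$\mathrm{er}^{0\text{-}1}_D[h_{\mathbf f}]-\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]\ \le\ \mathrm{er}^{\rm OvA,log}_D[\mathbf f]-\mathrm{er}^{\rm OvA,log}_D[\mathcal F_{\rm clip}].$$
*The same holds for $\psi_{\rm OvA,hinge}$, with a factor $\frac12$ on the right.*

Because the bound also holds for the empirical distribution, it gives a guarantee for the learning algorithm itself.

**Corollary 4** (Finite-sample $\mathcal H_{\rm lin}$-consistency). *Let $\widehat{\mathbf f}$ minimize either one-vs-all surrogate over $\mathcal F_{\rm clip}$, to within $\epsilon$, on $m$ i.i.d. examples from any $D$. With probability at least $1-\delta$,*
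$$R_D[\widehat{\mathbf f}]\le\epsilon+2C\sqrt{\frac{n(d+1)\ln n+\ln(1/\delta)}{m}}.$$

**Remark 1** (Implementation). If $\mathbf f\in\mathcal F_{\rm spwlin}$ is built from $\mathbf g$, then $z_y(\mathbf g)=\min\{1,(1+f_y)_+\}$. So $\mathcal F_{\rm clip}$ is the min-pooling network of [14] followed by a clipping layer and a fixed affine layer.

**Remark 2** (Computation). As for $\mathcal F_{\rm spwlin}$, the optimization problem is nonconvex. On a separable sample, a linear program finds $\mathbf g$ for which every correct label leads, and this is an exact minimizer. We claim no efficiency for general samples, where even approximating the best halfspace is NP-hard [6].

**Generalization to other multiclass models.** The proof of Theorem 3 uses only that $\mathcal F_{\rm lin}$ is closed under $\mathbf g\mapsto t\mathbf g+\boldsymbol\rho$ for $t>0$. The theorem therefore holds for any class $\mathcal G$ with this property, relative to $\{h_{\mathbf g}:\mathbf g\in\mathcal G\}$. Any neural network architecture with an unconstrained affine output layer is an example.

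## 4 A Standard Surrogate Can Be Repaired Exactly When It is Shift-Sensitive or Locally Affine

The construction above exploits common shifts of the scores. Apart from one degenerate case, nothing can replace this.

**Theorem 5** (Characterization of repairable surrogates). *Let $\psi$ be standard and $d\ge n-1$. The following are equivalent.*

- *(a) For some admissible $\mathcal F$, the pair $(\psi,\mathcal F)$ is calibrated for all finitely supported distributions.*
- *(b) For some piecewise linear link $T$, the pair $(\psi,\mathcal F_T)$ is universally calibrated.*
- *(c) $\psi$ is not shift-invariant, or every $\psi(y,\cdot)$ is affine on a neighborhood of $\mathbf 0$.*

*The implication (c)$\Rightarrow$(b) holds for every $d\ge1$. If $\psi$ is not shift-invariant, then $T$ can be chosen so that $R_D\le R^\psi_D/b$, with $b>0$ depending only on $\psi$.*

The losses $\psi_{\rm mlog}$, $\psi_{\rm CS}$ and $\psi_{\rm WW}$ are shift-invariant, and for $n\ge3$ only $\psi_{\rm WW}$ is affine near $\mathbf 0$. In the locally affine case, the function $\Gamma$ that we obtain may depend on $D$, as Definition 1 allows.

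**Proposition 6** (The condition $d\ge n-1$ is sharp). *Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The standard surrogate $\psi(y,\mathbf u)=\|P(\mathbf u-\mathbf e_y)\|_2^2$ violates (c). Yet for every $d\le n-2$, it is universally calibrated over an admissible class.*

**The obstruction.** A continuous scoring function that changes its prediction must pass through a tie. Heavy label noise placed near a suitable tie pins the scores there. A further bias in those labels then has almost no effect on the surrogate, although it can decide which classifier is optimal. To make this precise, write $\Psi_{\mathbf q}=\sum_lq_l\,\psi(l,\cdot)$ for a probability vector $\mathbf q$.

**Definition 4** (Rigid scores and sublevel sets). *A vector $\mathbf u$ is* rigid *for labels $j\ne k$ if there is $\mathbf q$ with $q_j=q_k=\max_lq_l$ such that the set of minimizers of $\Psi_{\mathbf q}$ is exactly $\mathbf u+\mathbb R\mathbf 1$. A* sublevel set *of $\mathcal F$ is a set $\{\mathbf f\in\mathcal F:R^\psi_\mu[\mathbf f]<\delta\}$, where $\delta>0$ and $\mu$ is a nonzero finite measure with finite support.*

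Sublevel sets are nonempty. We call a labeling of a finite set *linear* if some member of $\mathcal H_{\rm lin}$ produces it.

**Lemma 7** (Inserting labels near a rigid tie). *Let $\psi$ be standard and shift-invariant. Let $\mathcal F$ consist of continuous functions, and let $(\psi,\mathcal F)$ be calibrated for all finitely supported distributions. Let $U$ be a sublevel set, let $\mathbf f^0\in U$, and suppose $\mathbf f^0(\mathbf x_0)$ is rigid for $j,k$.*

*Then $\mathbf x_0$ has a neighborhood $O$ with the following property. For every $Z\subset O$ with $1\le|Z|\le3$ and every linear labeling $c:Z\to\{j,k\}$, there is a sublevel set $U'\subseteq U$ such that $h_{\mathbf f}=c$ on $Z$ for all $\mathbf f\in U'$.*

Thus new labels can be imposed near the tie without disturbing any labels that were already forced. Linear classifiers do not have this flexibility, which is how we prove (a)$\Rightarrow$(c).

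## 5 The Multiclass Logistic Surrogate is Not Universally Calibrated over Any Learnable Continuous Class

Definition 1 does not require $h_{\mathbf f}$ to be linear, so one might try to rescue $\psi_{\rm mlog}$ with a richer model. However, *every* tie for the top score is rigid for this loss, so Lemma 7 can be iterated.

**Theorem 8** (Calibration of $\psi_{\rm mlog}$ forces infinite Natarajan dimension). *Let $d\ge1$, and let $\mathcal F$ be any class of continuous scoring functions. If $(\psi_{\rm mlog},\mathcal F)$ is calibrated for all finitely supported distributions, then $\{h_{\mathbf f}:\mathbf f\in\mathcal F\}$ has infinite Natarajan dimension.*

*The same holds for every standard shift-invariant $\psi$ such that each $\mathbf u$ is rigid for any two labels in $\operatorname{argmax}\mathbf u$.*

In particular, no fixed ReLU architecture, however large, is universally calibrated under cross-entropy, even though the benchmark is only the best linear classifier. By contrast, $\mathcal F_{\rm clip}$ is computed by a ReLU network with $n(d+1)$ trainable weights, and it is universally calibrated under the one-vs-all logistic loss.

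## 6 Conclusion

A suitable scoring function class makes one-vs-all surrogates $\mathcal H_{\rm lin}$-consistent for all distributions, at no cost in parameters. For standard surrogates and $d\ge n-1$, such a repair exists exactly when the loss is shift-sensitive or locally affine. We leave open the classification for $d<n-1$, and whether the conclusion of Theorem 8 holds for $\psi_{\rm CS}$ when $d\ge n-1$.

# Appendix

## A Proof of Proposition 1

Work on a coordinate axis, and let $L=1+4/\eta$. Give the labeled points $(1,1)$, $(-1,2)$ and $(L,2)$ the masses $\frac23$, $\frac13-\eta$ and $\eta$. A threshold at $0$ has error $\eta$.

Suppose $\mathbf f\in\mathcal F_{\rm spwlin}$, built from $\mathbf g$, is correct at both $1$ and $-1$. Then $\phi=g_1-g_2$ satisfies $\phi(-1)<0\le\phi(1)$. Hence its slope $s$ is positive, $|\phi(\pm1)|\le2s$, and $\phi(L)\ge(L-1)s$.

We use the inequality $\ln(1+e^t)\ge\ln2+t/2$. At each of $\pm1$, the correct label has a score $\gamma\in[0,2s]$ and a runner-up has score $-\gamma$. So the loss there is at least $2\ln2-2s$. At $L$ we have $f_2\le-\phi(L)$, and some other label has a nonnegative score. So the loss there is at least $2\ln2+(L-1)s/2$. The surrogate error of $\mathbf f$ is therefore at least
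$$2\ln2-2s+\eta(L-1)s/2=2\ln2.$$

The constant functions $\mathbf g=(\ln2,0,-t,\dots,-t)$ give surrogate errors tending to $2\ln3-\frac43\ln2<2\ln2$ as $t\to\infty$. So every $\mathbf f$ with small enough regret errs at $1$ or at $-1$. ∎

## B Proof of Lemma 2

By (2), $\mathrm{er}^\psi_D[\mathbf f]\ge a+b\,\mathrm{er}^{0\text{-}1}_D[h_{\mathbf f}]$ for all $\mathbf f\in\mathcal F_T$.

Fix $\mathbf g\in\mathcal F_{\rm lin}$. For each $\mathbf x$, the label $h_{\mathbf g}(\mathbf x)$ leads $t\mathbf g(\mathbf x)+\boldsymbol\rho$ for all large $t$. By bounded convergence,
$$\mathrm{er}^\psi_D[T\circ(t\mathbf g+\boldsymbol\rho)]\to a+b\,\mathrm{er}^{0\text{-}1}_D[h_{\mathbf g}].$$
Hence $\mathrm{er}^\psi_D[\mathcal F_T]\le a+b\,\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]$. Subtracting this from the first inequality gives the claim. ∎

## C Proofs of Theorem 3 and Corollary 4

We verify the hypotheses of Lemma 2. The link $T_{\rm clip}$ is bounded, so the losses are bounded on its range. Let $k\in\operatorname{argmax}\mathbf u$. By (1), $T_{\rm clip}(\mathbf u)=\mathbf e_k+\boldsymbol\Delta$ with $\boldsymbol\Delta=\mathbf w+\theta\mathbf 1\ge\mathbf 0$, and $\boldsymbol\Delta=\mathbf 0$ if $k$ leads $\mathbf u$. Since $\sum_l\Delta_l=(n+1)\theta$ and $\Delta_y\le2\theta$,
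$$\sum_l\Delta_l-2\Delta_y\ \ge\ (n-3)\theta\ \ge\ 0\qquad\text{for all }y.\tag{3}$$

**Part 1: logistic loss.** Here $\psi(y,\mathbf v)=\sum_l\ln(1+e^{v_l})-v_y$. So $\psi(y,\mathbf e_k)=a+\mathbb I(y\ne k)$ for a constant $a$. The $l$-th partial derivative at $\mathbf e_k$ is at least $\frac12-\mathbb I(l=y)$. Convexity, $\boldsymbol\Delta\ge\mathbf 0$ and (3) give
$$\psi(y,\mathbf e_k+\boldsymbol\Delta)\ge\psi(y,\mathbf e_k)+\tfrac12\sum_l\Delta_l-\Delta_y\ge\psi(y,\mathbf e_k).$$
So Lemma 2 applies with $b=1$.

**Part 2: hinge loss.** Dropping the positive parts gives $\psi(y,\mathbf v)\ge n+\sum_lv_l-2v_y$. Equality holds at $\mathbf v=\mathbf e_k$, where the value is $n-1+2\,\mathbb I(y\ne k)$. By (3), Lemma 2 applies with $b=2$. This proves Theorem 3.

**Part 3: the corollary.** Apply Theorem 3 to the empirical distribution. It shows that $h_{\widehat{\mathbf f}}\in\mathcal H_{\rm lin}$ minimizes the empirical 0-1 error over $\mathcal H_{\rm lin}$ to within $\epsilon$. The bound follows from (N1) and (N3). ∎

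## D Proof of Lemma 7

Let $U$ be defined by $\mu$ and $\delta$, and let $|\mu|$ be the total mass of $\mu$. Let $\mathbf u=\mathbf f^0(\mathbf x_0)$, with $\mathbf q$ as in Definition 4. Put
$$\eta=\tfrac17\big(\delta-R^\psi_\mu[\mathbf f^0]\big)>0,\qquad K=|\mu|+1.$$

**Part 1: choice of $O$.** We claim that for some $M>0$, the functions $\Lambda_y=M\Psi_{\mathbf q}+K\psi(y,\cdot)$ satisfy
$$\Lambda_y(\mathbf v)\ge\Lambda_y(\mathbf u)-\eta\qquad\text{for all }\mathbf v\in\mathbb R^n,\ y\in\{j,k\}.\tag{4}$$
By shift invariance, it suffices to consider $\mathbf v\in\mathbf u+\mathbf 1^\perp$. In this affine space, choose a closed ball about $\mathbf u$ on which $K|\psi(y,\mathbf v)-\psi(y,\mathbf u)|\le\eta$ for both values of $y$. On the ball, (4) holds for every $M>0$, because $\mathbf u$ minimizes $\Psi_{\mathbf q}$.

On the boundary sphere, $\Psi_{\mathbf q}-\Psi_{\mathbf q}(\mathbf u)\ge\gamma$ for some $\gamma>0$, by rigidity and compactness. By convexity, the same bound holds outside the ball. Since $\psi\ge0$, (4) holds outside the ball once $M\gamma\ge K\max_y\psi(y,\mathbf u)$. This proves the claim.

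Fix such an $M$. By continuity, there is a neighborhood $O$ of $\mathbf x_0$ such that
$$\Lambda_y(\mathbf f^0(\mathbf x))\le\Lambda_y(\mathbf u)+\eta\qquad\text{for all }\mathbf x\in O,\ y\in\{j,k\}.\tag{5}$$
Given $Z\subset O$ and $c$, form $\mu'$ from $\mu$ by adding mass $Mq_l+K\,\mathbb I(l=c(\mathbf x))$ at $(\mathbf x,l)$, for every $\mathbf x\in Z$ and $l\in[n]$.

**Part 2: near-minimizers for $\mu'$ lie in $U$.** We have
$$\mathrm{er}^\psi_{\mu'}[\mathbf f]=\mathrm{er}^\psi_\mu[\mathbf f]+\sum_{\mathbf x\in Z}\Lambda_{c(\mathbf x)}(\mathbf f(\mathbf x)).$$
If $R^\psi_{\mu'}[\mathbf f]<\eta$, then $\mathrm{er}^\psi_{\mu'}[\mathbf f]<\mathrm{er}^\psi_{\mu'}[\mathbf f^0]+\eta$. By (4) and (5),
$$\mathrm{er}^\psi_\mu[\mathbf f]<\mathrm{er}^\psi_\mu[\mathbf f^0]+\eta+2|Z|\eta\le\mathrm{er}^\psi_\mu[\mathbf f^0]+7\eta.$$
So $\mathbf f\in U$.

**Part 3: near-minimizers for $\mu'$ agree with $c$.** Recall that $q_{c(\mathbf x)}=\max_lq_l$. So on the mass added at $\mathbf x$, predicting any label other than $c(\mathbf x)$ costs at least $K$ more than predicting $c(\mathbf x)$. Some linear classifier agrees with $c$, and its error on $\mu$ is at most $|\mu|$. Therefore, if $h_{\mathbf f}$ disagrees with $c$ anywhere on $Z$, then $R_{\mu'}[\mathbf f]\ge K-|\mu|=1$.

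By calibration for $\mu'$, there is $\delta'\in(0,\eta]$ such that this cannot happen when $R^\psi_{\mu'}[\mathbf f]<\delta'$. Let $U'$ be the sublevel set defined by $\mu'$ and $\delta'$. ∎

## E Proof of Theorem 5

The implication (b)$\Rightarrow$(a) is immediate. Sections E.1 and E.2 prove (c)$\Rightarrow$(b), and Section E.3 proves (a)$\Rightarrow$(c).

Conditions 2 and 3 of Definition 3 imply that, for any $s\in\mathbb R$ and $\delta>0$, there are $a\in\mathbb R$ and $b>0$ with
$$\psi(y,s\mathbf 1+\delta\mathbf e_k)=a+b\,\mathbb I(y\ne k)\qquad\text{for all }y,k.\tag{6}$$

### E.1 Surrogates that are not shift-invariant

By symmetry, $\beta(t)=\psi(y,t\mathbf 1)$ does not depend on $y$. Suppose $\beta$ were constant. Since
$$\psi(y,\mathbf u+t\mathbf 1)\le\tfrac12\psi(y,2\mathbf u)+\tfrac12\beta(2t),$$
the left side would be a convex function of $t\in\mathbb R$ that is bounded above, hence constant. Then $\psi$ would be shift-invariant. So there are $s,\tau\in\mathbb R$ with $\beta(s-\tau)<\beta(s)$.

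By continuity, choose $\delta>0$ such that
$$\psi\big(y,(s-\tau)\mathbf 1+\delta\mathbf c\big)<\psi\big(y,s\mathbf 1+\delta\mathbf c'\big)\qquad\text{for all }y\text{ and all }\mathbf c,\mathbf c'\in[-1,1]^n.\tag{7}$$
Define the bounded piecewise linear link
$$T(\mathbf u)=\big(s+\tau\theta(\mathbf u)\big)\mathbf 1+\delta\,\mathbf z(\mathbf u).$$

Let $k\in\operatorname{argmax}\mathbf u$ and $\mathbf v=s\mathbf 1+\delta\mathbf e_k$. If $\theta=0$, and in particular if $k$ leads $\mathbf u$, then $T(\mathbf u)=\mathbf v$. Otherwise, (1) gives $T(\mathbf u)=\mathbf v+\theta\mathbf p$ with $\mathbf p=\tau\mathbf 1+\delta\mathbf w/\theta$. We have
$$\mathbf v-\mathbf p=(s-\tau)\mathbf 1+\delta(\mathbf e_k-\mathbf w/\theta),$$
so (7) gives $\psi(y,\mathbf v-\mathbf p)<\psi(y,\mathbf v)$. By convexity along the line $\mathbf v+\mathbb R\mathbf p$, it follows that $\psi(y,\mathbf v+\theta\mathbf p)\ge\psi(y,\mathbf v)$. By (6), Lemma 2 applies.

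### E.2 Surrogates that are affine near the origin

Let $\sigma$ be a uniformly random permutation of coordinates, and let $S$ be uniform on $[0,1]$ and independent of $\sigma$. Put $\boldsymbol\xi=S\,\sigma\boldsymbol\rho$. For each $\mathbf u$, the vector $\mathbf u+\boldsymbol\xi$ almost surely has a unique maximizer. Let $\pi_y(\mathbf u)$ be the probability that this maximizer is $y$.

**Part 1: $\boldsymbol\pi$ is a piecewise linear link.** Condition on $\sigma\boldsymbol\rho=\mathbf p$. The label $y$ is a maximizer exactly when
$$\max\Big\{0,\max_{l:\,p_l<p_y}\frac{u_l-u_y}{p_y-p_l}\Big\}\ \le\ S\ \le\ \min\Big\{1,\min_{l:\,p_l>p_y}\frac{u_y-u_l}{p_l-p_y}\Big\}.$$
The length of this possibly empty interval is continuous and piecewise linear in $\mathbf u$. Hence so is $\boldsymbol\pi$.

If $u_y=u_k$, then $\pi_y=\pi_k$ by symmetry. Now let $y\in\operatorname{argmax}\mathbf u$ and $u_k<u_y$. Let $\boldsymbol\xi'$ be $\boldsymbol\xi$ with coordinates $y$ and $k$ swapped; it has the same law as $\boldsymbol\xi$. Whenever $k$ wins under $\boldsymbol\xi$, the label $y$ wins under $\boldsymbol\xi'$. Moreover, with positive probability $\xi_k$ is the largest coordinate of $\boldsymbol\xi$ and $nS<u_y-u_k$. In that event $y$ wins under $\boldsymbol\xi'$, but $k$ does not win under $\boldsymbol\xi$. So $\pi_y>\pi_k$, and $\boldsymbol\pi$ is a link.

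**Part 2: the surrogate regret.** Choose $\delta>0$ so that every $\psi(y,\cdot)$ is affine on the convex hull of $\delta\mathbf e_1,\dots,\delta\mathbf e_n$. Let $T=\delta\boldsymbol\pi$. By (6), $\psi(y,T(\mathbf u))=a+b(1-\pi_y(\mathbf u))$. Therefore
$$\mathrm{er}^\psi_D[T\circ\mathbf g]=a+b\,\mathbf E_{\boldsymbol\xi}\,\mathrm{er}^{0\text{-}1}_D[h_{\mathbf g+\boldsymbol\xi}].$$
This is at least $a+b\,\mathrm{er}^{0\text{-}1}_D[\mathcal H_{\rm lin}]$. That value is the infimum over $\mathbf g$, because for each $\mathbf x$ and all large $t$, the maximizer of $t^2\mathbf g(\mathbf x)+t\boldsymbol\rho+\boldsymbol\xi$ is $h_{\mathbf g}(\mathbf x)$. Hence
$$R^\psi_D[T\circ\mathbf g]=b\,\mathbf E_{\boldsymbol\xi}R_D[\mathbf g+\boldsymbol\xi].$$
If calibration failed for $D$, there would thus be $\epsilon>0$ and $\mathbf g^i\in\mathcal F_{\rm lin}$ with
$$R_D[\mathbf g^i]\ge\epsilon\quad\text{for all }i,\qquad\mathbf E_{\boldsymbol\xi}R_D[\mathbf g^i+\boldsymbol\xi]\to0.\tag{8}$$
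We derive a contradiction from (8).

**Part 3: splitting the sequence.** For a subsequence, let $N$ be the space of linear functionals $\lambda$ on $\mathcal F_{\rm lin}$ with $\lambda(\mathbf g^i)\to0$. Since $\mathcal F_{\rm lin}$ is finite-dimensional, we may pass to a subsequence that maximizes $\dim N$. Then $\liminf_i|\lambda(\mathbf g^i)|>0$ for every $\lambda\notin N$, since otherwise a further subsequence would enlarge $N$.

Write $\mathbf g^i=\mathbf G^i+\mathbf r^i$, where $\mathbf G^i$ lies in the common kernel of $N$ and $\mathbf r^i$ lies in a fixed complement of that kernel. The functionals in $N$ separate the points of the complement, so $\mathbf r^i\to\mathbf 0$.

Apply this to the functionals $\mathbf g\mapsto g_j(\mathbf x)-g_k(\mathbf x)$. Each difference $G^i_j(\mathbf x)-G^i_k(\mathbf x)$ is either zero for all $i$ or eventually bounded away from zero. Let $\kappa_i(\mathbf x)$ be the smallest nonzero absolute difference between coordinates of $\mathbf G^i(\mathbf x)$, or $\infty$ if there is none. Then
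$$\liminf_i\kappa_i(\mathbf x)>0\qquad\text{for every }\mathbf x.\tag{9}$$

Next, choose $t_i\in(0,1/i)$ so that $\tilde{\mathbf r}^i=\mathbf r^i+t_i\boldsymbol\rho$ has two properties:

- $\tilde{\mathbf r}^i(X)$ almost surely has distinct coordinates. This excludes only countably many values of $t_i$.
- $R_D[\mathbf G^i+\tilde{\mathbf r}^i]\ge\epsilon/2$. This holds for all small $t_i$, because $h_{\mathbf g^i+t\boldsymbol\rho}\to h_{\mathbf g^i}$ pointwise as $t\downarrow0$.

**Part 4: comparing two ways of breaking ties.** Fix $\eta>0$. By (9), there is $\tau\in(0,1)$ with $\mathbf P(\liminf_i\kappa_i(X)>4\tau)>1-\eta$. By Fatou's lemma, for all large $i$ the set
$$E_i=\Big\{\mathbf x:\ \kappa_i(\mathbf x)>4\tau,\ \ \|\mathbf r^i(\mathbf x)\|_\infty<\tfrac{\tau}{4n},\ \ \|\tilde{\mathbf r}^i(\mathbf x)\|_\infty<\tfrac{\tau}{4n}\Big\}$$
has probability at least $1-\eta$. Let $B$ be the event $\frac\tau{2n}\le S\le\frac\tau n$. On $B$, we have $\|\boldsymbol\xi\|_\infty\le\tau$, and the coordinates of $\boldsymbol\xi$ differ by at least $\frac\tau{2n}$.

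Take $\mathbf x\in E_i$ and let $A=\operatorname{argmax}\mathbf G^i(\mathbf x)$. On $B$, the function $\mathbf g^i+\boldsymbol\xi$ predicts the label in $A$ with the largest $\boldsymbol\xi$-coordinate. Conditionally on $B$, this label is uniform on $A$. Likewise, $\mathbf G^i+\sigma\tilde{\mathbf r}^i$ predicts the label in $A$ with the largest $\sigma\tilde{\mathbf r}^i(\mathbf x)$-coordinate. For almost every $\mathbf x\in E_i$, this label is also uniform on $A$. So the expected errors of the two random classifiers differ by at most $\eta$.

Since $R_D\ge0$ on $\mathcal F_{\rm lin}$, and $\sigma$ is the identity with probability $1/n!$,
$$\frac{\epsilon}{2\,n!}\ \le\ \mathbf E_\sigma R_D[\mathbf G^i+\sigma\tilde{\mathbf r}^i]\ \le\ \mathbf E\big[R_D[\mathbf g^i+\boldsymbol\xi]\,\big|\,B\big]+\eta\ \le\ \frac{2n}{\tau}\,\mathbf E_{\boldsymbol\xi}R_D[\mathbf g^i+\boldsymbol\xi]+\eta.$$
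For $\eta<\epsilon/(2\,n!)$ and $i\to\infty$, this contradicts (8).

### E.3 Necessity

Suppose that $\psi$ is shift-invariant and not affine near $\mathbf 0$, and that $\mathcal F$ satisfies (a).

**Part 1: constant vectors are rigid for every pair of labels.** Let $\mathbf q$ be uniform. Then $\Psi_{\mathbf q}$ is convex and invariant under permutations and shifts. The average of all permutations of any vector is a constant vector, so constant vectors minimize $\Psi_{\mathbf q}$.

The set $Q$ of minimizers is convex and has the same invariances. Suppose it contains a nonconstant vector. The differences between permutations of that vector include a nonzero multiple of every $\mathbf e_j-\mathbf e_k$. Together with $\mathbf 1$ these span $\mathbb R^n$, so $Q$ has nonempty interior. Averaging the permutations of an interior point, and then shifting, shows that $\mathbf 0$ is an interior point.

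So the convex functions $\psi(y,\cdot)$ have constant sum near $\mathbf 0$. Each is then also concave there, hence affine, contrary to assumption. Thus $Q=\mathbb R\mathbf 1$.

**Part 2: forcing an $n$-way tie.** Since $d\ge n-1$, we may identify $V=\mathbb R^n/\mathbb R\mathbf 1$ with a subspace of $\mathcal X$. For $j\in[n]$, consider the parallelepiped
$$K_j=\{\mathbf v\in V:\ 1\le v_j-v_l\le3\ \text{ for all }l\ne j\}.$$
Label the vertices of $K_j$ with $j$, for every $j$. This labeling is linear. Calibration for the counting measure on these labeled vertices gives a sublevel set $U$ whose members classify all of them correctly. Linear classifiers have convex decision regions, so
$$h_{\mathbf f}=j\ \text{ on }K_j\qquad\text{for all }\mathbf f\in U,\ j\in[n].\tag{10}$$

Take $\mathbf f^0\in U$, and let $\mathbf g\in\mathcal F_{\rm lin}$ satisfy $h_{\mathbf g}=h_{\mathbf f^0}$. We claim that the affine map $V\to V$, $\mathbf x\mapsto\mathbf g(\mathbf x)+\mathbb R\mathbf 1$, is injective. Otherwise $h_{\mathbf g}$ is constant along all lines in some direction $\mathbf v\in V\setminus\{\mathbf 0\}$. After rescaling, represent $\mathbf v$ by a vector in $[0,1]^n$ with $v_j=1$ and $v_k=0$ for some $j\ne k$. Then
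$$2\mathbf e_j+2\mathbf e_k+\mathbf v\in K_j,\qquad2\mathbf e_j+2\mathbf e_k-\mathbf v\in K_k,$$
which contradicts (10).

The map is therefore an affine bijection. Let $\mathbf x_0$ be the preimage of $\mathbf 0$. For each $y$, the preimage of $t\mathbf e_y$ with $t>0$ is classified as $y$, and it tends to $\mathbf x_0$ as $t\downarrow0$. By continuity of $\mathbf f^0$, every label maximizes $\mathbf f^0(\mathbf x_0)$. So $\mathbf f^0(\mathbf x_0)$ is a constant vector, and by Part 1 it is rigid for labels $1,2$.

**Part 3: inserting incompatible labels.** Let $O$ be given by Lemma 7. Pick $\mathbf a_1\in K_1$ and $\mathbf a_2\in K_2$, and choose $t>0$ with $\mathbf x_1=\mathbf x_0+t(\mathbf a_1-\mathbf a_2)\in O$. Any labeling of two distinct points is linear. So the lemma yields $\mathbf f\in U$ with $h_{\mathbf f}(\mathbf x_0)=1$ and $h_{\mathbf f}(\mathbf x_1)=2$.

Write $h_{\mathbf f}=h_{\mathbf g'}$ with $\mathbf g'\in\mathcal F_{\rm lin}$, and let $\phi=g'_1-g'_2$. Then $\phi(\mathbf x_0)\ge0>\phi(\mathbf x_1)$. By (10), also $\phi(\mathbf a_1)\ge0>\phi(\mathbf a_2)$. But $\phi$ is affine, so
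$$\phi(\mathbf x_1)-\phi(\mathbf x_0)=t\big(\phi(\mathbf a_1)-\phi(\mathbf a_2)\big)>0,$$
a contradiction. ∎

## F Proof of Proposition 6

We have $\psi(y,\mathbf u)=\|P\mathbf u\|_2^2-2(P\mathbf u)_y+1-\frac1n$. So $\psi$ is standard, shift-invariant and not affine near $\mathbf 0$.

Let $L$ be a common Lipschitz constant, in the $\ell_1$ norm, of the maps $\mathbf v\mapsto\psi(y,3\mathbf v)$ on $[0,1]^n$. Define the bounded link $T=(3+L\theta)\mathbf z$. Let $\mathcal F$ consist of those $T\circ\mathbf g$, $\mathbf g\in\mathcal F_{\rm lin}$, for which
$$\max_lg_l(\mathbf x)-\min_lg_l(\mathbf x)\ge1\qquad\text{for all }\mathbf x.\tag{11}$$

For such $\mathbf g$ and $\mathbf u=\mathbf g(\mathbf x)$, the vector $\mathbf z=\mathbf z(\mathbf u)$ has a coordinate equal to $1$ and a coordinate equal to $0$. So $\|P\mathbf z\|_2^2\ge\frac12$ and $(P\mathbf z)_y\le1$. The derivative of $t\mapsto\psi(y,t\mathbf z)$ is therefore at least $t-2\ge1$ for $t\ge3$. By (1), for $k\in\operatorname{argmax}\mathbf u$,
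$$\psi(y,T(\mathbf u))\ge\psi(y,3\mathbf z)+L\theta\ge\psi(y,3\mathbf e_k),$$
with equality if $k$ leads $\mathbf u$. In view of (6), this is (2).

To repeat the proof of Lemma 2, we need approximating functions that satisfy (11). Fix any $\mathbf g\in\mathcal F_{\rm lin}$ and $t>0$. Since $d\le n-2$, the set $P(t\mathbf g(\mathcal X))$ is a proper affine subspace of $\mathbf 1^\perp$. So there is $\mathbf c_t$ with $\|\mathbf c_t-2\boldsymbol\rho\|_\infty\le\frac12$ such that $P(t\mathbf g(\mathcal X)+\mathbf c_t)$ misses $\mathbf 0$. Being closed, this set has positive distance from $\mathbf 0$.

Hence $\lambda_t(t\mathbf g+\mathbf c_t)$ satisfies (11) for some $\lambda_t\ge1$. At each $\mathbf x$, its value is led by $h_{\mathbf g}(\mathbf x)$ for all large $t$. The proof of Lemma 2 now applies with these functions in place of $t\mathbf g+\boldsymbol\rho$. ∎

## G Proof of Theorem 8

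For $\psi_{\rm mlog}$ and any $\mathbf u$, take $\mathbf q=\operatorname{softmax}(\mathbf u)$. By Gibbs' inequality, $\mathbf v$ minimizes $\Psi_{\mathbf q}$ exactly when $\operatorname{softmax}(\mathbf v)=\mathbf q$, that is, when $\mathbf v\in\mathbf u+\mathbb R\mathbf 1$. Also $\operatorname{argmax}\mathbf q=\operatorname{argmax}\mathbf u$. So it suffices to prove the general statement.

Work on a line in $\mathcal X$, identified with $\mathbb R$. "Interval" will mean a nonempty open interval. Given points $x_1,\dots,x_r$, call a pattern $\alpha\in[n]^r$ *extendable on an interval $I$* if there are labels $j\ne k$ with the following property:

> For every $Z\subset I$ with $1\le|Z|\le3$ and every linear labeling $c:Z\to\{j,k\}$, there is a sublevel set all of whose members predict $\alpha$ on $(x_1,\dots,x_r)$ and $c$ on $Z$.

Extendability passes to subintervals. We show by induction that for every $r\ge0$, there are $r$ points and $2^r$ distinct patterns that are all extendable on a common interval.

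**Part 1: base case.** For $r=0$, take $I=\mathbb R$ and the labels $1,2$. Calibration for the counting measure on the labeled set $(Z,c)$ gives the required sublevel set.

**Part 2: extending one pattern.** Suppose the claim holds for $r$, with interval $I$. Choose $x_{r+1}\in I$, and let $J=I\cap(x_{r+1},\infty)$. Let $\alpha$ be one of the patterns, with labels $j,k$. We show that *every* interval $J'\subseteq J$ has a subinterval on which $(\alpha,j)$ is extendable. By symmetry, the same holds for $(\alpha,k)$.

Pick $x<x'$ in $J'$, and label $x_{r+1},x,x'$ with $j,j,k$. This is a threshold labeling, hence linear. So there is a sublevel set $U$ whose members predict $(\alpha,j)$ on $(x_1,\dots,x_{r+1})$, predict $j$ at $x$, and predict $k$ at $x'$.

Take $\mathbf f^0\in U$. At some $x_0\in[x,x']$, the vector $\mathbf f^0(x_0)$ has two maximizers $j',k'$. Otherwise, by continuity, $h_{\mathbf f^0}$ would be locally constant on $[x,x']$, and so constant. By hypothesis, $\mathbf f^0(x_0)$ is rigid for $j',k'$. Let $O$ be given by Lemma 7. Since the sublevel sets it provides lie inside $U$, the pattern $(\alpha,j)$ is extendable, with labels $j',k'$, on any interval about $x_0$ contained in $O\cap J'$.

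**Part 3: a common interval.** Each old pattern gives two new ones, and the $2^{r+1}$ new patterns are distinct. Apply Part 2 to them one at a time, each time taking $J'$ to be the interval obtained at the previous step. All of them are extendable on the last interval. This completes the induction.

Sublevel sets are nonempty, so for every $r$ the class $\{h_{\mathbf f}:\mathbf f\in\mathcal F\}$ induces at least $2^r$ labelings on some set of $r$ points. By (N2), its Natarajan dimension is infinite. ∎
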